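# Cyclic Calculi are not Modular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit induction treats unrelated inductive definitions one at a time, whereas one strongly connected component of a cyclic proof may draw on many. We determine when this is necessary in the classical calculus CLKID$^\omega$ with cut. Take the natural numbers, with only zero and successor, together with further sets of definitions on separate sorts, each over a consistent theory of its ordinary symbols. Allow extra ordinary predicates in sequents. If $u$ of the further sets have unbounded recursion depth, then $u+1$ sets per component always suffice, and $u$ do not. The lower bound persists when the other sorts carry full arithmetic. For $n\ge2$ copies of the natural numbers, we also give a cyclically provable sequent that does not follow from all the sentences whose truth requires only $n-1$ of the copies to be standard.

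## I. Introduction

The inductive calculus LKID is modular by design. Each family of mutually inductive predicates has its own induction rule, and combining unrelated families means taking the union of their rules. The cyclic calculus CLKID$^\omega$ has a global soundness condition instead. Two cycles through the same sequent may be justified by predicates that have nothing to do with each other.

Voicu and Li [10] proposed to translate cyclic proofs into inductive ones by removing one family at a time. Berardi and Tatsuta [1] later showed that no such translation exists in general. Their counterexample has a single inductive predicate, so it leaves a question about the method open. *If cyclic reasoning about each definition is freely available, can the cycles of unrelated definitions be pulled apart?*

We show that they cannot. A *module* is a set of definitions with its own sort and background theory. The *degree* of a proof is the largest number of modules needed to justify one of its strongly connected components. Sequents may contain extra ordinary predicates that relate the sorts.

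Theorem 1 concerns the natural numbers with zero and successor, combined with other modules that are each either bounded or unbounded. This alternative is automatic when their theories do not mention inductive predicates. If $u$ of them are unbounded, the degree needed is exactly $u+1$. Thus such a module can be separated from the natural numbers only if its recursion can be eliminated. Even a module containing all true arithmetic cannot be separated.

Theorem 2 shows that, for copies of the natural numbers, stronger principles do not help. In the case of two copies, one may add for each copy *every* sentence that holds whenever that copy is standard. Some cyclic theorem is still missing.

Section II reviews earlier work and Section III fixes the calculus. Sections IV and V prove the two theorems, and Section VI lists what remains open.

## II. Related Work

Brotherston and Simpson [3] develop LKID and CLKID$^\omega$ and prove that every LKID theorem has a cyclic proof. Their translation gives each induction its own cycles, so the resulting proofs have degree at most one. They conjectured that the two calculi are equivalent.

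The argument offered for this conjecture in [10] has two parts. The first extracts induction hypotheses from a proof with one family of tagged predicates. The second erases a family from a general proof, repairs the remaining pieces, and recurses, using operations called *Erase* and *Fix*. Our question comes from the second part. We work with the equality rules and trace condition of [3], rather than with the tags of [10].

Berardi and Tatsuta [1] refute the conjecture with their 2-Hydra statement. In our terms, they separate LKID from cyclic proofs of degree one. We separate every degree from the next. From their paper we borrow the idea of moving tuples of numbers diagonally through nonstandard successor chains, in a structure whose definable relations can be controlled. Our lower bound must also withstand arbitrary cycles on those numbers, including the 2-Hydra proof. This is the purpose of Lemma 7.

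Cycles can be replaced by induction when more structure is available, such as ordinal approximations [9] or arithmetic [2], [7], [8]. Grotenhuis and Otten [5] handle several traced sorts, with a target calculus that has a transitive well-founded relation on each of them. Theorem 1 shows what can happen when just one sort lacks its order.

We use the standard methods of existentially closed structures and Ehrenfeucht–Fraïssé games [6]. Section V obtains extension properties by random choice, as in [4].

## III. Preliminaries

### A. Inductive definitions and modules

We use many-sorted classical first-order logic with equality. Predicate symbols are *ordinary* or *inductive*. A *production* has finitely many atomic premises and an inductive atom as its conclusion.

In a *fixed-point structure*, an inductive atom holds exactly when it concludes an instance of a production with true premises. The structure is *standard* if every true inductive atom has a finite derivation. The *stage* of the atom is then the least height of a derivation, where a production without inductive premises has height $0$.

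Unfolding the productions $m$ times gives a formula $P^{(m)}(\bar x)$ without inductive predicates, which says that $P(\bar x)$ has a derivation of height less than $m$. In particular, $P^{(0)}$ is false.

**Definition 1 (Module).** A *module* consists of a finite one-sorted signature, finitely many productions, and a set $T$ of sentences that has a standard model. It is *unbounded* if the standard models of $T$ contain atoms of arbitrarily large stage. It is *bounded* if, for some $m$, the theory $T$ entails $P^{(m+1)}\to P^{(m)}$ in first-order logic for each inductive predicate $P$.

No module is both. If $T$ does not mention inductive predicates, then every model of $T$ can be made standard by reinterpreting them, so the module is one or the other.

**Example 1.** The module *nat* has the symbols $0$, $s$, $\mathit{nat}$ and the productions
$$\frac{}{\mathit{nat}\ 0}\qquad\frac{\mathit{nat}\ x}{\mathit{nat}\ (sx)}.$$
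Its theory says that $s$ is injective and omits $0$. It is unbounded. So is the module obtained by adding $+$, $\times$ and all sentences true in $\mathbb N$. The transitive closure of an ordinary relation is unbounded over the empty theory, and bounded if the relation is assumed transitive.

We combine finitely many modules with distinct sorts and disjoint signatures. Sequents may contain extra ordinary predicates with arguments of any sorts. In our countermodels, extra predicates that we do not mention are empty. A proof of a sequent may add finitely many sentences of the theories to its antecedent.

### B. The cyclic calculus

CLKID$^\omega$ has the rules of LK with equality, weakening, cut and substitution, and a right rule for each production. Its *case-split* rule infers $\Gamma,P(\bar v)\vdash\Delta$ from the sequents
$$\Gamma,\ \bar v=\bar t,\ \Pi\ \vdash\ \Delta,$$
one for each production with premises $\Pi$ and conclusion $P(\bar t)$, written in fresh variables.

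A *trace* follows an inductive atom of the antecedent from conclusions to premises, through substitutions and equality rules. It *progresses* when it passes from the principal atom of a case-split to an inductive atom of $\Pi$. A *cyclic proof* is a finite rooted graph of rule instances in which every infinite path has a tail carrying an infinitely progressing trace. We say that this trace *justifies* the path. Every trace stays within one module.

The following is the local step of the soundness proof in [3].

**Lemma 1.** *Suppose a valuation in a fixed-point structure falsifies the conclusion of a rule. Then some valuation falsifies a premise, in such a way that:*

- *a trace that does not progress keeps the values of its arguments;*
- *a trace that progresses passes to a premise of a true production instance concluding the old atom, and the stage decreases if the module is standard.*

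*Proof.* For substitution, compose the valuation with the substitution. For a case-split, take a production instance with true premises, choosing the last step of a derivation of least height if the module is standard. For the other rules, keep the valuation, except for choosing a witness for an eigenvariable. ∎

### C. The degree of a proof

**Definition 2 (Degree).** A cyclic proof has *degree at most $d$* if, for each strongly connected component, there are at most $d$ modules whose traces justify all infinite paths inside that component.

Different components may use different modules. Cuts and case-splits are unrestricted.

A vertex is *invalid* in a structure if some valuation falsifies its sequent. A structure *defeats* a set $J$ of modules if, in every cyclic proof, every invalid vertex starts an infinite path of invalid vertices that no trace in $J$ justifies. By Lemma 1, a fixed-point structure defeats the set of modules that are standard in it.

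**Lemma 2.** *Let $\mathcal D$ be a cyclic proof and $I$ a nonempty set of modules. For each $i\in I$, let $M_i$ defeat the set of all modules other than $i$. Suppose the same vertices of $\mathcal D$ are invalid in every $M_i$, and the root is among them. Then $\mathcal D$ has degree at least $|I|$.*

*Proof.* Choose a component $K$ containing an invalid vertex, from which no other such component is reachable. Every path of invalid vertices starting in $K$ stays in $K$. For each $i\in I$, the structure $M_i$ supplies such a path that only module $i$ can justify. ∎

## IV. The Degree Needed by Cyclic Proofs

In this section, module $0$ is *nat*, modules $1,\dots,u$ are unbounded, and any further modules are bounded.

### A. Erasing bounded modules

**Lemma 3.** *Every provable sequent has a proof of degree at most $u+1$.*

*Proof.* Choose $m$ and a finite part $T'$ of the theories that witness boundedness for all bounded modules. Over $T'$, the formulas $P^{(m)}$ of such a module are closed under its productions. So LKID proves $P(\bar x)\vdash P^{(m)}(\bar x)$ within that module. By [3], these lemmas have cyclic proofs of degree at most one.

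Given a proof $\mathcal D$, form all pairs $(v,\alpha)$, where $v$ is a vertex and $\alpha$ assigns a number in $\{0,\dots,m\}$ to each inductive atom $A$ of a bounded module in its antecedent. Label the pair by the sequent of $v$, with $T'$ and all formulas $A^{(\alpha(A))}$ added on the left. If some $\alpha(A)$ is $0$, this sequent has a finite proof.

Otherwise, for each premise $v'$ of $v$, let $\alpha'(A')$ be the least of the following numbers:

- $m$;
- $\alpha(A)$, for each non-progressing trace step from $A$ to $A'$;
- $\alpha(A)-1$, for each progressing trace step from $A$ to $A'$.

Derive $(v,\alpha)$ from the pairs $(v',\alpha')$ by the original rule. The added formulas undergo the same substitutions and equality replacements as their atoms, and cuts with the lemmas supply any missing $A'^{(m)}$. The exception is a case-split on an atom $A$ of a bounded module. There we decompose $A^{(\alpha(A))}$ by logical rules, and recover the inductive premises from their unfoldings by right rules. These steps preserve the traces in modules $0,\dots,u$. The lemmas also reduce the endsequent to the root pair with $\alpha$ constantly $m$.

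An infinite path that does not enter a lemma projects to an infinite path of $\mathcal D$. A trace justifying that path cannot lie in a bounded module, since $\alpha$ would never increase along it and would decrease infinitely often. So it lies in one of the modules $0,\dots,u$, and it lifts to the new path. ∎

### B. A sequent that needs all unbounded modules

Assume $u\ge1$ until Theorem 1. In each module $i\in\{1,\dots,u\}$, choose an inductive predicate $R_i$ with atoms of arbitrarily large stage. Put $A_i=R_i(\bar c_i)$, where the $\bar c_i$ are distinct variables. The *children* of a production of module $i$ are its inductive premises, together with $A_{i-1}$ if $i>1$.

Let $c,x,y$ range over the sort of *nat*. Introduce an ordinary predicate $C(x)$. For each inductive predicate $P$ of modules $1,\dots,u$, introduce ordinary predicates $F_P(\bar w,y)$ and $G_P(\bar w,y,x)$. For $A=P(\bar t)$, write $F_A(y)$ and $G_A(y,x)$ for $F_P(\bar t,y)$ and $G_P(\bar t,y,x)$. Consider these hypotheses, universally closed in all variables except the $\bar c_i$:

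- **(H1)** $C(x)\to F_{A_u}(x)$.
- **(H2)** $F_P(\bar w,y)\wedge C(x)\to G_P(\bar w,y,x)$.
- **(H3)** $\neg G_P(\bar w,0,x)\wedge\neg G_P(\bar w,y,0)$.
- **(H4)** For each production of modules $1,\dots,u$, with premises $\Pi$ and conclusion $A$,
$$\textstyle\bigwedge\Pi\wedge G_A(sy,sx)\ \to\ G_A(y,x)\vee C(y)\vee C(x)\vee\bigvee_{B\text{ a child}}F_B(x).$$

Let $\Gamma$ consist of these hypotheses and $A_1,\dots,A_u,\ \mathit{nat}\ c,\ C(c)$. Let $\Theta$ be the sequent $\Gamma\vdash$, with empty succedent.

Informally, take $c$ least in $C$. Induction on modules and derivations shows that no true atom $A$ has $F_A(y)$ with $y\le c$, which contradicts (H1). This induction hypothesis mentions an order that the language lacks. A cyclic proof can record the inequality in its traces instead.

**Lemma 4.** *$\Theta$ has a cyclic proof.*

*Proof.* For each predicate $P$, and each production $\pi$ with premises $\Pi$ and conclusion $A$, put
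$$\Theta_P:\quad\Gamma,\ P(\bar w),\ \mathit{nat}\ y,\ F_P(\bar w,y)\ \vdash$$
$$\Theta_\pi:\quad\Gamma,\ \Pi,\ \mathit{nat}\ y,\ \mathit{nat}\ x,\ G_A(y,x)\ \vdash$$
We link these sequents as follows, using first-order reasoning, weakening and substitution.

By (H1), $\Theta$ reduces to $\Theta_{R_u}$ with $\bar w:=\bar c_u$ and $y:=c$.

At $\Theta_P$, split $P(\bar w)$. By (H2), the case of $\pi$ reduces to $\Theta_\pi$ with $x:=c$.

At $\Theta_\pi$, split $\mathit{nat}\ y$ and $\mathit{nat}\ x$. The zero cases close by (H3). In the remaining case $y=sy'$ and $x=sx'$, and (H4) gives three kinds of branch:

- (a) From $G_A(y',x')$, return to $\Theta_\pi$ with $y:=y'$ and $x:=x'$.
- (b) From $C(y')$ or $C(x')$, return to $\Theta$ with $c:=y'$ or $c:=x'$.
- (c) From $F_B(x')$ with $B=P'(\bar t)$, go to $\Theta_{P'}$ with $\bar w:=\bar t$ and $y:=x'$.

Between consecutive visits to $\Theta$, the atoms $\mathit{nat}\ y$ and $\mathit{nat}\ x$ are always reached by traces from $\mathit{nat}\ c$. So a path that takes (b) infinitely often is justified by a trace through the successive atoms $\mathit{nat}\ c$.

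Suppose a path takes (b) finitely often and (c) infinitely often. After the last (b), the index of the current module never increases, so it is eventually constant. From then on, $B$ is always a premise obtained by the preceding split of $P(\bar w)$. These atoms form an infinitely progressing trace.

Any other infinite path eventually takes only (a), and is justified by $\mathit{nat}\ y$. ∎

### C. Countermodels

Write $\equiv_q$ for agreement on unnested formulas of quantifier rank at most $q$. Every formula is equivalent to an unnested one [6].

We first interpret modules $1,\dots,u$. A *standard block* for module $i$ consists of:

- a countable standard model of its theory;
- a tuple $\bar c_i$ making $A_i$ true, say of stage $e$;
- the ordered set $\Omega_i=\{0,\dots,e\}$;
- the function $\mathrm{rk}(A)=\min(\mathrm{stage}(A),e)$ on true inductive atoms, with value $0$ on false ones.

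Fix a *limit block*: a countable elementary substructure of a nonprincipal ultraproduct of standard blocks with $e\to\infty$. Its order has an infinite descending chain. For every $q$, it is $\equiv_q$ to some standard block, since the signature is finite.

A *background* $W$ consists of a standard or limit block for each of the modules $1,\dots,u$, and a fixed standard model of each bounded module. Its *colours* form the ordered sum
$$\Omega_1+\dots+\Omega_u+\{\infty\},$$
with $\infty$ named by a constant. The greatest colour below $\infty$ is $\top=\mathrm{rk}(A_u)$. Backgrounds have the following property.

> (†) If a production instance of one of the modules $1,\dots,u$ has true premises and conclusion $A$, and $\mu<\mathrm{rk}(A)$, then $\mu\le\mathrm{rk}(B)$ for some child $B$.

Indeed, let $A$ belong to module $i$. If $\mu$ lies in an earlier block, take $B=A_{i-1}$. If $\mu\in\Omega_i$ and the block is standard, some inductive premise has stage at least $\mu$. The resulting statement about $\mathrm{rk}$ is first-order, so it passes to the limit block.

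We next interpret the sort of *nat*.

**Definition 3 (Board).** A *board* over $W$ is a set of points divided into *rows*, each a copy of an interval of $\mathbb Z$. The *label* of a point $a$ says whether it is *dead* or *alive*, whether it is *flagged*, and gives it a colour $f(a)$. The point is *marked* if $f(a)<\infty$. Each ordered pair of points has a colour $g(y,x)$. The pair $(y,x)$ *stops* $\mu$ if $y$ is flagged, or $x$ is flagged, or $f(x)<\mu$. We require the following wherever the points exist.

- **(B1)** Flagged points are marked. The dead points of a row form an initial part of it, and a row with a dead point has no marked point.
- **(B2)** If $x$ is flagged, then $g(y,x)\le f(y)$.
- **(B3)** If $g(y,x)<\infty$, then $y$ and $x$ are alive.
- **(B4)** If $g(y+1,x+1)=\mu<\infty$, then $g(y,x)\le\mu$ or $(y,x)$ stops $\mu$.

A board is *full* if one row is $\mathbb N$, all of it dead, and every other row is a copy of $\mathbb Z$.

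For $p=(y,x)$, write $p+j$ for $(y+j,x+j)$. A pair that stops $\mu$ also stops every larger colour.

A full board and its background form a fixed-point structure satisfying the theories. Here $s(a)=a+1$, every point satisfies $\mathit{nat}$, the predicate $C$ holds of the flagged points, and
$$F_A(y)\iff f(y)\le\mathrm{rk}(A),\qquad G_A(y,x)\iff g(y,x)\le\mathrm{rk}(A).$$
Hypotheses (H1)–(H3) follow from (B1)–(B3), and (H4) follows from (B4) and (†). Hence **$\Theta$ is invalid in every full board with a flagged point.**

A *patch* over a full board $M$ consists of a finite set $E$ of new labelled points, arranged in rows satisfying (B1), and values of $g$ on a finite set $X$ of pairs from $M\cup E$. We require that:

- every pair in $X$ has a coordinate in $E$;
- if $p\in X$ and $p\pm1$ exists in $M\cup E$, then $p\pm1\in X$;
- (B2)–(B4) hold within $X$.

Call $M$ *rich* if every patch over $M$ is realized inside $M$, with the rows of $E$ placed in distinct rows that avoid any prescribed finite set of rows. A rich board has flagged points.

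**Lemma 5.** *Every background has a rich board.*

*Proof.* It suffices to realize one patch in a full extension, using new rows. We can then start from $\mathbb N$ and take the union of a countable chain in which every patch is treated infinitely often.

Extend each row of $E$ upwards by unmarked living points. Extend it downwards by dead points if its lowest point is dead, and by flagged points of colour $\top$ otherwise. This preserves (B1). For a pair outside $X$ with a new coordinate, put
$$g(y,x)=\min\{f(y+j): j\ge0,\ x+j\text{ flagged}\},$$
where $\min\emptyset=\infty$. Only finitely many $j$ contribute a value below $\infty$, because the new rows have no marks above $E$. Condition (B2) is immediate. Condition (B3) holds because a row with a marked point has no dead point.

For (B4), let $p$ have a new coordinate and let $g(p+1)<\infty$. If both $p$ and $p+1$ lie in $X$, the patch satisfies (B4). If neither does, then $g(p)\le g(p+1)$. If only $p+1$ does, a coordinate of $p$ lies just below a row of $E$ whose lowest point is alive, so that coordinate is flagged. If only $p$ does, a coordinate of $p+1$ lies above a row of $E$, which contradicts $g(p+1)<\infty$. ∎

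Let $N_r(\bar a)$ be the set of points within distance $r$ of $0$ or of a member of $\bar a$. Points in different rows are infinitely far apart.

Let $M,M'$ be rich boards over $W,W'$, with tuples $\bar a,\bar a'$ of points and $\bar w,\bar w'$ of background elements. Call $(\bar a,\bar w)$ and $(\bar a',\bar w')$ *$(r,q)$-similar* if there is a bijection $h:N_r(\bar a)\to N_r(\bar a')$ such that:

- $h$ sends $0,\bar a$ to $0,\bar a'$, and preserves and reflects successor, death and flags;
- $(W,\bar w,\bar\mu)\equiv_q(W',\bar w',\bar\mu')$, where $\bar\mu$ lists the values of $f$ and $g$ on $N_r(\bar a)$, and $\bar\mu'$ lists the corresponding values in $M'$.

**Lemma 6.** *For every formula there are $r$ and $q$, independent of the rich boards and their backgrounds, such that $(r,q)$-similar tuples agree on it.*

*Proof.* We use induction on unnested formulas. Atoms, connectives and quantifiers over background sorts are immediate. Consider $\exists z\,\psi$, where $z$ ranges over points and $(r,q)$ works for $\psi$. Let $h$ witness $(3r+2,q')$-similarity, with $q'\ge q$ chosen below. Given $z\in M$, we find $z'\in M'$ that makes the extended tuples $(r,q)$-similar. The other direction is symmetric.

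If $z\in N_{2r+1}(\bar a)$, take $z'=h(z)$.

Otherwise, the interval from $z-r$ to $z+r$ is disjoint from $N_r(\bar a)$ and not adjacent to it. Form a patch over $M'$ with one row $E=\{e_{-r},\dots,e_r\}$. Let $X$ consist of $E^2$ and all existing pairs
$$(e_d,\ a'+d+t),\qquad(a'+d+t,\ e_d),$$
where $a'$ is $0$ or a member of $\bar a'$, and $|t|\le2r$. This set is closed under diagonal shifts and contains all pairs between $E$ and $N_r(\bar a')$. Its old coordinates lie in $N_{3r}(\bar a')$.

Match $e_d$ with $z+d$, and an old point $b$ with $h^{-1}(b)$. Copy death and flags from $M$, and transfer the required values of $f$ and $g$ to $W'$ by the Ehrenfeucht–Fraïssé game. Their number is bounded in terms of $r$ and the length of $\bar a$. So a sufficiently large $q'$ leaves the extended background tuples $\equiv_q$. In particular, all comparisons between colours are preserved, so (B1)–(B4) hold for the patch. Realize it in a row avoiding $0$ and $\bar a'$, and take $z'=e_0$. ∎

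### D. Defeating the traces of *nat*

A rich board has infinite descending successor chains, so Lemma 1 alone does not control the traces of *nat*. However, a fixed proof sees only bounded neighbourhoods of boundedly many points. We will keep changing what lies outside those neighbourhoods, so that no trace can descend forever.

**Lemma 7.** *Let $M$ be a rich board over a background $W$ with a descending chain of colours $\infty>\delta_0>\delta_1>\cdots$. Then $M$ defeats the set consisting of nat and all modules that are standard in $W$.*

*Proof.* Fix a cyclic proof. Let $t_1,\dots,t_k$ list $0$ and the terms of the sort of *nat* that occur in it, subterms included. We call their values under a valuation *pebbles*. Choose $r\ge1$ that works in Lemma 6 for all sequents of the proof, and put
$$\ell=2k(2r+1),\qquad L=5\ell.$$

A *diagram* is a board consisting of the dead row $\mathbb N$ and finitely many finite rows. By richness, it embeds in $M$ with distinct rows going to distinct rows. Suppose it contains the full $r$-neighbourhoods of the pebbles. By Lemma 6, the truth of the sequents then depends only on those neighbourhoods and on the background values, and not on the embedding.

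*Invariants.* We maintain a diagram whose finite rows have at most $L$ points, and a time $\tau\in\mathbb N$. Each point of a finite row has an integer *height*, with $\mathrm{ht}(a+1)=\mathrm{ht}(a)+1$. For these points we require:

> **(I1)** A point is dead exactly when its height is at most $0$. Marked points have height above $L$, flagged points have height above $2L$, and points with $f(a)<\delta_\tau$ have height above $3L$.

The *forecast* extends every finite row downwards forever, using these default labels:

| Height $j$ | Default label |
|---|---|
| $j>2L$ | alive, flagged, colour $\top$ |
| $L<j\le2L$ | alive, unflagged, colour $\delta_{\tau+1}$ |
| $0<j\le L$ | alive, unmarked |
| $j\le0$ | dead, unmarked |

A pair $p=(y,x)$ is *safe for $\mu$* if $p-j$ stops $\mu$ in the forecast for some $j$ with $1\le j\le\min(\mathrm{ht}(y),\mathrm{ht}(x))$. We also require:

> **(I2)** Every pair $p$ with $g(p)<\infty$ is safe for $g(p)$.

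Two facts follow from (I1).

**(i)** *Replacing a label by the default label of its height preserves stopping.* Above height $2L$, the default is flagged. At heights in $(L,2L]$, the old label is unflagged and its colour is at least $\delta_\tau$. At lower heights, the old label is unmarked.

**(ii)** *If $y$ is marked and $x$ is flagged, then $(y,x)$ is safe for $f(y)$.* Both heights exceed $L$, and each coordinate leaves its row within $L$ downward steps. If $f(y)<\delta_\tau$, the first point below the row of $y$ has height above $2L$, so it is flagged in the forecast. Otherwise, consider the first point below the row of $x$. Its height is above $L$, so it is flagged or has colour $\delta_{\tau+1}<f(y)$.

We now describe three operations that preserve the invariants.

*Growing a row of fewer than $L$ points.* To grow it upwards, add an unmarked point, dead or alive according to its height. Give every new pair the colour $\infty$. All conditions are preserved.

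To grow it downwards, add a point with its default label and increase $\tau$ by one. Condition (I1) persists, and together with the bound on row lengths it gives (B1). The forecast changes only by lowering some colours, so safe pairs remain safe. For a new pair $p=(y,x)$, let $g(p)$ be the least of:

- $\infty$;
- $f(y)$, if $x$ is flagged;
- $g(p+1)$, if $p+1$ exists and $p$ does not stop $g(p+1)$.

This gives (B2) and (B4). Suppose $g(p)<\infty$. If its value comes from the second item, $p$ is safe by (ii). If it comes from the third, the safety of $p+1$ is witnessed by some $j\ge2$, and $j-1$ works for $p$. Safety implies (B3).

*Refocusing.* Suppose the diagram $D$ is embedded in $M$ and contains $N_{2\ell}(\bar a)$, where $\bar a$ are the pebbles. Let $\bar b$ be any $k$ points of $M$. Let $D'$ be the restriction of $M$ to $\mathbb N\cup N_r(\bar a\bar b)$, with its maximal intervals as rows. Its finite rows have at most $\ell$ points.

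Call a finite row *old* if it contains a member of $\bar a$. An old row lies in $D$, as do the next $\ell$ points below it. It keeps its heights. The other finite rows are *fresh* and receive new heights. If a fresh row has a dead point, its highest dead point gets height $0$. Otherwise, all its points get heights above $3L$. Condition (I1) holds by (B1).

A pair with two old coordinates remains safe by (i). Now let $p$ have a fresh coordinate, with $g(p)=\mu<\infty$. Take the least $j\ge1$ such that $p-j$ stops $\mu$ in $M$, or a fresh coordinate has left its row of $D'$. Then $j\le\ell$. By (B4), we have $g(p-i)\le\mu$ for $0\le i<j$, so these pairs are alive. Their coordinates lie in the fresh rows or, for an old coordinate, in $D$. Hence $j$ is at most the height of each coordinate of $p$.

If a fresh coordinate leaves its row at step $j$, the lowest point of that row is alive. The row then has heights above $3L$, and the forecast puts a flag just below it. Otherwise, $p-j$ stops $\mu$ in $M$, and by (i) it does so in the forecast of $D'$. In both cases $p$ is safe.

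*Retiring a dead row.* Delete a finite row that is entirely dead, and translate its pebbles together into $\mathbb N$, far from $0$ and from all other pebbles. The $r$-neighbourhood of the pebbles is unchanged up to isomorphism, because every colour involving a dead point is $\infty$.

*The path.* Take an invalid vertex and a falsifying valuation. Start at time $0$ by refocusing on its pebbles, with all finite rows fresh, and retire the dead rows. Each round starts with finite rows of at most $\ell$ points and proceeds as follows.

1. Grow every finite row by $2\ell$ points at each end.
2. Embed the diagram in $M$. The current sequent is still false at the pebbles $\bar a$. Lemma 1 gives a false premise, with pebbles $\bar b$.
3. Refocus, take $\bar b$ as the new pebbles, and retire all dead finite rows.

Rows are moved rigidly, so the pebbles remain the values of $t_1,\dots,t_k$ under a valuation. We obtain an infinite path of invalid vertices. Background values change only through Lemma 1, so no trace in a standard module justifies the path.

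At the start of a round, give a pebble $a\in\mathbb N$ the rank $a$. Give a pebble $a$ in a finite row the rank $\omega+(\mathrm{ht}(a)+\ell)$. This is an ordinal, because the row has at most $\ell$ points and contains a living one.

A trace in *nat* passes from some $a_i$ to $b_j=a_i$, or to $b_j=a_i-1$ when it progresses. In both cases $b_j$ lies in the row of $a_i$, which is old or is $\mathbb N$. Retirement only lowers ranks. So the rank never increases along the trace, and it decreases at every progress point. No trace in *nat* justifies the path. ∎

**Theorem 1.** *Combine nat with finitely many other modules on separate sorts, of which $u$ are unbounded and the rest bounded, and allow extra ordinary predicates. Every sequent provable in CLKID$^\omega$ has a proof of degree at most $u+1$. Some provable sequent has no proof of degree at most $u$.*

*Proof.* The first claim is Lemma 3.

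If $u=0$, a proof of degree $0$ has no cycles, so it is sound in all fixed-point structures. The induction axiom of *nat* for an ordinary predicate $Q$ is provable. It fails in $\mathbb N+\mathbb Z$ when every point satisfies $\mathit{nat}$ and $Q=\mathbb N$.

Let $u\ge1$. The sequent $\Theta$ is provable by Lemma 4. Let $\mathcal D$ be any proof of it. Choose $q$ that works in Lemma 6 for the universal closures of all its sequents. For each module $i\in\{1,\dots,u\}$, choose a standard block that is $\equiv_q$ to the limit block. Let $W_0$ consist of these standard blocks, and let $W_i$ be $W_0$ with block $i$ replaced by the limit block. Playing the games block by block shows that all these backgrounds are $\equiv_q$.

Let $M_i$ be a rich board over $W_i$. The neighbourhoods of $0$ are dead in every $M_i$. So by Lemma 6, the same vertices of $\mathcal D$ are invalid in all of them, and the root is one of these.

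The structure $M_0$ defeats the set of all modules other than *nat*, since they are standard in it. For $i\ge1$, the structure $M_i$ defeats the set of all modules other than $i$, by Lemma 7. By Lemma 2, $\mathcal D$ has degree at least $u+1$. ∎

## V. Arbitrary Principles for Separate Modules

Take $n\ge2$ copies of *nat*, numbered $1,\dots,n$. Let $V_i$ be the set of sentences true in every fixed-point model of their theories in which all copies except possibly the $i$-th are standard. The union of the $V_i$ contains every induction axiom. By Lemma 1, it also contains everything provable by a finite or infinite proof whose justifying traces avoid some one copy.

Introduce a unary predicate $C_i$ on each sort, and a predicate $G(x_1,\dots,x_n)$ with one argument of each sort. Consider the universal closures of:

- **(J1)** $C_1(x_1)\wedge\dots\wedge C_n(x_n)\to G(\bar x)$.
- **(J2)** $G(\bar x)\to x_1\ne0\wedge\dots\wedge x_n\ne0$.
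- **(J3)** $G(sx_1,\dots,sx_n)\to G(\bar x)\vee C_1(x_1)\vee\dots\vee C_n(x_n)$.

Let $\Xi_n$ be the sequent with empty succedent whose antecedent contains these sentences and all atoms $\mathit{nat}_i\ c_i$ and $C_i(c_i)$.

**Lemma 8.** *For every $q$ there are pairwise $\equiv_q$ structures $M_1,\dots,M_n$ in which $\Xi_n$ is invalid. Each $M_i$ is a fixed-point model of the theories in which every copy other than the $i$-th is standard.*

*Proof.* Put $r_0=0$, $r_{j+1}=3r_j+2$ and $L=2r_q+2$. Call a point of sort $j$ *flagged* if it satisfies $C_j$. We describe flags by binary words, read upwards.

In $M_i$, each sort $j\ne i$ is $\mathbb N$. It has no flag below $L$, and its word of flags contains every finite word infinitely often. Sort $i$ consists of an unflagged $\mathbb N$ and, for each word $w$ of length less than $L$, countably infinitely many copies of $\mathbb Z$ reading $\cdots111\,w\,000\cdots$. Every point satisfies the *nat* predicate of its sort.

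A tuple is a *hit* if some coordinate is flagged, and a *total hit* if all are. The *segment* of a hit $\bar b$ is the diagonal sequence $\bar b+1,\bar b+2,\dots$, up to and including the next hit if there is one. Different hits have disjoint segments. A segment is *forced* if it ends in a total hit, and *free* otherwise.

Every total hit lies in a segment, since its $i$-th coordinate has another flag at most $L$ steps below it and its other coordinates are at least $L$. Let $G$ be the union of all forced segments and a random set of free segments, each chosen independently with probability $1/2$. Then (J1)–(J3) hold for every outcome, so $\Xi_n$ is invalid.

We show that, almost surely, Duplicator wins the $q$-round game between any two of these structures. With $j$ rounds left, she keeps an isomorphism between the $r_j$-neighbourhoods of the chosen points and the zeros. Initially these contain no flags and no tuples of $G$.

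Let $h$ be such an isomorphism from $M$ to $M'$, of radius $3r+2$, where $r$ is the next radius. Suppose Spoiler plays $z\in M$, of sort $e$. If $z$ is within $2r+1$ of a chosen point or a zero, she answers $h(z)$.

Otherwise, let $w$ be the word on the window from $z-r$ to $z+r$. Take each tuple of the new $r$-neighbourhood whose $e$-th coordinate lies in this window. Extend it diagonally in both directions, as long as the tuples exist and that coordinate stays in the window. The other coordinates stay in the domain of $h$. Cut these finitely many diagonals after every hit, and call the parts *pieces*. The predicate $G$ is constant on each piece.

Choose $d$ so that every point in the range of $h$ with a flag above it has one at most $d$ steps above it. A *candidate* is a point $z'$ of sort $e$ in $M'$ such that:

- $z'$ is farther than $2r+1$ from the chosen points and the zeros;
- its window reads $w$;
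- the window is immediately preceded by a flag and followed by $d$ unflagged points.

There are infinitely many candidates with disjoint windows. Each gives a copy of every piece, with the same hits and total hits.

A piece that begins with a zero coordinate lies outside $G$ in both structures. A piece that ends in a total hit lies inside $G$ in both. The copy of any other piece is immediately preceded by a hit, so it begins a segment.

That segment is free. This is clear if the piece ends in a hit. Otherwise, the piece ends at the top of the window. If the segment ended in a total hit, a coordinate other than the $e$-th would have a flag above it. The segment would then end within $d$ more steps, where the $e$-th coordinate is unflagged, a contradiction.

These free segments are distinct for distinct pieces and distinct candidates. Hence, almost surely, every assignment of truth values to these pieces is realized by some candidate. There are only countably many such requirements, indexed by the chosen points in $M'$, by $e$, $r$ and $w$, and by the assignment. So almost surely all of them hold. Duplicator answers with a candidate that reproduces the values of $G$ in $M$. ∎

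**Theorem 2.** *For $n\ge2$ copies of nat, the sequent $\Xi_n$ has a cyclic proof, but it is not a first-order consequence of $V_1\cup\dots\cup V_n$. Every cyclic proof of it has degree $n$.*

*Proof.* Let $\Xi'$ be $\Xi_n$ with $G(\bar x)$ and all atoms $\mathit{nat}_i\ x_i$ added on the left. By (J1), $\Xi_n$ reduces to $\Xi'$ with $\bar x:=\bar c$.

At $\Xi'$, split every $\mathit{nat}_i\ x_i$. The zero cases close by (J2). Otherwise $x_i=sx_i'$ for all $i$. By (J3), we return either to $\Xi'$ with $\bar x:=\bar x'$, or to $\Xi_n$ with one $c_i$ replaced by $x_i'$ and the others unchanged.

If a path returns to $\Xi_n$ infinitely often, some $c_i$ is replaced infinitely often, and the trace through $\mathit{nat}_i\ c_i$ justifies it. Any other infinite path is justified by $\mathit{nat}_1\ x_1$. So this is a cyclic proof.

If $\Xi_n$ followed from the union, then by compactness it would follow from finitely many of its sentences. Take these unnested, of rank at most $q$, and apply Lemma 8. Each sentence holds in some $M_i$, and hence in $M_1$. But $\Xi_n$ is invalid in $M_1$.

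For the last claim, apply Lemma 2 to the structures of Lemma 8, with $q$ large enough for the universal closures of all sequents in the given proof. ∎

Sorts are inessential in Theorem 2. One can take their disjoint union and let each successor be the identity outside its own sort. The degrees therefore form a strict hierarchy in the original one-sorted calculus of [3] as well.

## VI. Further Work

Theorem 1 assumes that the modules have separate sorts and that one of them is *nat* without its order. Some such assumption is needed, since shared arithmetic reduces cyclic proofs to induction [2]. We do not know which other modules can play the part of *nat*, nor how to determine the degree needed when definitions share function symbols.

Our separating sequents also use extra ordinary predicates, while the examples of [10] are entailments between inductive atoms. We leave open whether such entailments already require every degree, counted by families of mutually inductive predicates.

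## References

[1] S. Berardi and M. Tatsuta. Explicit induction is not equivalent to cyclic proofs for classical logic with inductive definitions. *Logical Methods in Computer Science* 15(3), 2019. arXiv:1712.09603.

[2] S. Berardi and M. Tatsuta. Equivalence of inductive definitions and cyclic proofs under arithmetic. In *LICS*, 2017.

[3] J. Brotherston and A. Simpson. Sequent calculi for induction and infinite descent. *Journal of Logic and Computation* 21(6), 2011.

[4] R. Fagin. Probabilities on finite models. *Journal of Symbolic Logic* 41(1), 1976.

[5] L. Grotenhuis and D. Otten. A direct translation from abstract cyclic proofs to inductive proofs. arXiv:2602.12054, 2026.

[6] W. Hodges. *Model Theory*. Cambridge University Press, 1993.

[7] G. E. Leigh and D. Wehr. Unravelling cyclic first-order arithmetic. arXiv:2507.20865, 2025.

[8] A. Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. In *FoSSaCS*, 2017.

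[9] C. Sprenger and M. Dam. On the structure of inductive reasoning: circular and tree-shaped proofs in the μ-calculus. In *FoSSaCS*, 2003.

[10] R. Voicu and M. Li. Cyclic and inductive calculi are equivalent. arXiv:1103.4694, 2011.
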